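\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Channel-Aware Random Access over a Common Fading Channel: The Estimation Accuracy Needed for Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nodes that observe the same fading process can use it as a source of shared randomness. With perfect channel state information (CSI), this lets channel-aware random access (CARA) approach the throughput of a centralized controller. We determine how much estimation error this improvement tolerates. In our model, $N$ nodes share a symmetric two-state Markov channel with mean sojourn time $\tau\ge2$ and estimate it with independent errors of probability $\epsilon\le1/4$. Each node may use its entire history of estimates, but has no slot index and uses acknowledgments only to update its queue. The receiver has a symmetric, bounded and nondegenerate multipacket reception capability. We study the max-min throughput of backlogged nodes, which is also the maximum stable throughput of policies with equal service rates. As $N$ grows, it tends to the fully coordinated value if and only if $\epsilon\log N/\tau^2\to0$, and to the value of uncoordinated ALOHA if and only if $\epsilon\log N/\tau^2\to\infty$. At a fixed positive error rate, the critical coherence time is therefore of order $\sqrt{\log N}$. The converse rests on a hypercontractive inequality for a Markov chain observed in noise, whose exponent has the optimal order $\epsilon/\tau^2$.
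\end{abstract}

\begin{IEEEkeywords}
Channel-aware random access, imperfect CSI, common randomness, hypercontractivity, multipacket reception
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{K}{nowledge} of a fading channel is normally used to transmit when the channel is strong \cite{knopp}. It has a second use when the fading originates near the receiver, as with a moving obstacle or an intermittent jammer. All nodes then observe one random process. If they agree on its recent history, they can let that history choose the next transmitter. Without such coordination, a large ALOHA population on the collision channel fills only a fraction $1/e$ of the usable slots, and deterministic access patterns with unknown offsets meet the same limit \cite{massey}.

Earlier studies of channel-aware random access (CARA) concern the first use of channel state information (CSI). In \cite{qin} and \cite{adireddy}, the throughput of backlogged, statistically identical nodes was analyzed for collision and multipacket reception (MPR) receivers, respectively. Two bursty nodes on Gilbert--Elliott channels were treated in \cite{fanous}. These works take the CSI to be exact. Jeon and Ephremides \cite{jeon} included estimation errors in the two-node stability analysis with MPR. They also showed that CARA can support rates that the longest connected queue (LCQ) scheduler cannot. Their protocol uses only the current estimate, and their links are independent. With independent links, the decisions of backlogged nodes are independent however the estimates are processed, so coordination through the CSI is impossible.

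Agreement from noisy observations has been studied outside random access \cite{witsenhausen,mossel}. The closest result is that of Bogdanov and Mossel \cite{bogdanov}. Two parties hold uniform bit strings that differ in each position independently with probability $\epsilon$. They can agree on $k$ uniform bits with probability at most $2^{-k\epsilon/(1-\epsilon)}$, and a nearest-codeword rule attains this exponent. Larger alphabets were considered in \cite{chan}. These results require a memoryless source. A fading channel has memory, which lets each node remove most of its errors by filtering, and the tensorization behind these bounds no longer applies.

We ask how far CARA can be improved when the links fade together and each node processes its estimates in the best possible way. We take a symmetric two-state Markov channel with mean sojourn time $\tau$, independent errors of probability $\epsilon$, and time-invariant policies that depend only on the local estimates. Our first result is that the max-min backlogged throughput of $N$ nodes is governed by the parameter
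\begin{equation}\label{eq:kappa}
\kappa=\frac{\epsilon\ln N}{\tau^2}.
\end{equation}
For the regular MPR receivers defined below, small $\kappa$ permits nearly perfect coordination. For large $\kappa$, the best policy gains only $e^{-\Theta(\kappa)}$ over the large-population throughput of the simple protocol of \cite{jeon}. Our second result is the hypercontractive inequality behind the converse. It extends the bound of \cite{bogdanov} to symmetric Markov sources, with the correct order in both $\epsilon$ and $\tau$. Lastly, we show that the value of $\kappa$ can decide whether random access outperforms schedulers such as LCQ.

Section \ref{sec:model} gives the model and Section \ref{sec:main} states the results. The converse is proved in Section \ref{sec:converse} and the policies are constructed in Section \ref{sec:policy}. Section \ref{sec:lcq} contains the comparison with scheduling, and Section \ref{sec:end} lists what remains open.

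\section{System Model}\label{sec:model}

There are $N$ nodes and one receiver, and time is slotted. Each node has an infinite queue, initially empty, fed by an independent Bernoulli process of rate $\lambda$. As in \cite{jeon}, a queue is \emph{stable} if its length has a proper limiting distribution.

All links have the same state $C(n)\in\{+1,-1\}$, where $+1$ is \emph{good} and $-1$ is \emph{bad}. The process $C$ is a stationary Markov chain that changes state with probability $1/\tau$ per slot, where $\tau\ge2$. The case $\tau=2$ is the memoryless channel. Node $i$ observes an estimate $\tilde C_i(n)$ that differs from $C(n)$ with probability $\epsilon\in[0,1/4]$. The errors are independent over nodes and slots and are independent of $C$.

A \emph{policy} is a collection of measurable functions $f_1,\dots,f_N$ with values in $[0,1]$. When its queue is non-empty, node $i$ transmits in slot $n$ with probability
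\[
f_i\big(\tilde C_i(n),\tilde C_i(n-1),\dots\big),
\]
using an independent coin. The functions may differ between nodes and may depend on all system parameters. They do not depend on $n$ or on past acknowledgments; a common slot index would make time division trivial. The protocol of \cite{jeon} is the case $f_i=p_i\,1\{\tilde C_i(n)=+1\}$.

Nothing is decoded in a bad slot. If $k$ packets are sent in a good slot, each is decoded independently with probability $q_k$. Here $q_1>0$, the sequence $q_k$ is non-increasing, and $q_k=0$ for all large $k$. Put $r_k=kq_k$, with $r_0=0$, and
\[
R^*=\max_k r_k,\qquad \Phi(x)=\sum_k r_k\frac{e^{-x}x^k}{k!},\qquad R^{\mathrm P}=\max_{x\ge0}\Phi(x).
\]
Half of the slots are good, so no controller can exceed the throughput $R^*/2$. The smaller number $R^{\mathrm P}$ is the throughput of optimally controlled ALOHA with an infinite population \cite{ghez}. The protocol of \cite{jeon} with the best common $p_i$ has backlogged throughput tending to $R^{\mathrm P}/2$, because its number of transmitters in a good slot is binomial.

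We call the receiver \emph{regular} if $r_k$ has a unique maximizer $k^*$ and $\Phi''(x^*)<0$ at some maximizer $x^*$ of $\Phi$. The $M$-packet receiver $q_k=1\{k\le M\}$ is regular for every $M$. Indeed, $\Phi(x)/x$ is then the tail of a gamma distribution, which is log-concave, so $(\ln\Phi)''\le-1/x^2$. The collision channel is the case $M=1$, with $R^*=1$ and $R^{\mathrm P}=1/e$.

Let $\mu_i$ be the service rate of node $i$ when all nodes are backlogged. A policy is \emph{balanced} if all $\mu_i$ are equal. We study
\[
T=T(N,\epsilon,\tau)=\sup_{f_1,\dots,f_N}N\min_i\mu_i ,
\]
where the supremum is over all policies.

Below, $c$ and $K$ denote positive constants that may change from line to line. They never depend on $N$, $\epsilon$ or $\tau$. They may depend on the receiver in statements that involve it.

\section{Coordination with Imperfect CSI}\label{sec:main}

We first give $T$ its queueing interpretation.

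\begin{lemma}\label{lem:stable}
$T$ is the supremum of the total arrival rates $N\lambda$ for which some balanced policy stabilizes all queues.
\end{lemma}

\begin{IEEEproof}
Take any policy and let $\mu=\min_i\mu_i$. Among the policies $(s_if_i)$, $s\in[0,1]^N$, whose service rates are all at least $\mu$, choose one that minimizes $\sum_is_i$. It exists by compactness. Lowering $s_i$ cannot hurt the other nodes, so all its rates equal $\mu$. Thus the supremum defining $T$ may be restricted to balanced policies.

For a balanced policy we use stochastic dominance \cite{rao}. The queue dynamics are monotone, so the queue lengths increase stochastically in $n$. They are bounded by those of the system in which empty nodes send dummy packets. That system is stable for $\lambda<\mu$ by Loynes' theorem \cite{loynes}, and hence so is the original one.

If $\lambda>\mu$, condition on the event that every node receives a packet in each of the first $L$ slots. This event has positive probability, and on it each queue gains a packet in every bad slot. By the ergodic theorem, with conditional probability tending to one as $L\to\infty$, no queue empties again and all of them diverge.
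\end{IEEEproof}

\begin{theorem}\label{thm:main}
For every regular receiver there are positive constants $c,K,N_0$ such that, for all $N\ge N_0$, $\epsilon\in[0,1/4]$ and $\tau\ge2$, with $\kappa$ given by \eqref{eq:kappa},
\begin{align}
c\,e^{-K\kappa}&\le 2T-R^{\mathrm P}\le K e^{-c\kappa},\label{eq:main1}\\
c\min(\kappa,1)^2&\le R^*-2T\le K\sqrt\kappa.\label{eq:main2}
\end{align}
\end{theorem}

The two upper bounds on $T$ are proved in Section \ref{sec:converse}, and the two lower bounds in Section \ref{sec:policy}. The following is immediate.

\begin{corollary}
Fix a regular receiver and let $N\to\infty$, with $\epsilon\in[0,1/4]$ and $\tau\ge2$ depending on $N$. Then $T\to R^*/2$ if and only if $\kappa\to0$, and $T\to R^{\mathrm P}/2$ if and only if $\kappa\to\infty$.
\end{corollary}

For fixed $\tau$, the large-population throughput is thus discontinuous at $\epsilon=0$. On the collision channel it is $1/2$ with perfect CSI and $1/(2e)$ at every positive error rate. Full coordination needs $\epsilon=o(1/\log N)$. For fixed $\epsilon>0$, it needs $\tau/\sqrt{\log N}\to\infty$.

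The converse is based on the following inequality. It says that a rare event of the channel history cannot be recognized reliably by an equally rare event of the estimates.

\begin{theorem}\label{thm:hyper}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\tau\ge2$, $\epsilon\in(0,1/4]$ and $a=c_0\epsilon/\tau^2$. Let $X=(X_0,X_1,\dots)$ be the channel chain started from $X_0=+1$, and let $Y$ be obtained by flipping each coordinate independently with probability $\epsilon$. For all measurable $\varphi,f$ with values in $[0,1]$,
\begin{equation}\label{eq:hyper}
E[\varphi(X)f(Y)]\le\big(E\varphi(X)\big)^{(1+a)/2}\big(Ef(Y)\big)^{1/2}.
\end{equation}
The exponent $a$ is optimal up to an absolute constant factor.
\end{theorem}

For memoryless sources, the number of bits on which two parties can agree with constant probability is of order $1/\epsilon$ \cite{bogdanov}. Memory multiplies this number by $\tau^2$.

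\begin{corollary}\label{cor:bits}
Let $\tau\ge2$ and $\epsilon\in(0,1/4]$. Suppose that two nodes must each compute, from their own estimates, a $k$-bit string that takes no value with probability above $2^{1-k}$. Agreement with probability at least $1/2$ is possible if $k\le c\tau^2/\epsilon$ and impossible if $k>K\tau^2/\epsilon$.
\end{corollary}

This corollary and the optimality of $a$ are proved at the end of Section \ref{sec:policy}.

\section{Analysis Using Hypercontractivity}\label{sec:converse}

We use the relative entropy form of hypercontractivity (see \cite{nair}). Let $\mathsf P$ be the true law of some finite collection of variables and let $\mathsf Q$ be any other law. We write $D(U)$ for the relative entropy of the $\mathsf Q$-law of $U$ with respect to its $\mathsf P$-law, and $D(U|V)=D(U,V)-D(V)$. Expectations are under $\mathsf P$ unless marked otherwise. For a function $u$ of binary variables, $\Lip(u)$ is the largest change in $u$ caused by flipping one variable.

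The first lemma applies a Lipschitz estimate to an extremal law, an idea taken from Caputo, M\"unch and Salez \cite{cms}. The estimate itself is the two-point case of Birkhoff's contraction bound \cite{birkhoff}.

\begin{lemma}\label{lem:contract}
Let $U,V$ be binary vectors with a strictly positive joint law, and let $z\in[0,1)$. Suppose that the coordinates of $V$ are independent given $U$. Suppose also that flipping one coordinate of $U$ changes the conditional log-odds of at most $d$ coordinates of $V$, each by at most $2\ln\frac{1+z}{1-z}$. Assume the same with $U$ and $V$ interchanged. Then, for every $\mathsf Q$,
\[
D(U)+D(V)\le(1+dz)\,D(U,V).
\]
\end{lemma}

\begin{IEEEproof}
Two binary laws whose log-odds differ by at most $2\ln\frac{1+z}{1-z}$ are within total variation distance $z$. This remains true when both are tilted by the same positive function $G$. Differentiating in $\ln(G(+1)/G(-1))$ therefore shows that their values of $\ln EG$ differ by at most $z|\ln(G(+1)/G(-1))|$. Changing the $d$ affected coordinates one at a time gives, for $g>0$,
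\begin{equation}\label{eq:lip}
\Lip\big(\ln E[g(V)|U]\big)\le dz\Lip(\ln g),
\end{equation}
and likewise with $U$ and $V$ interchanged.

Fix $r>dz$ and let $\mathsf Q$ maximize $D(U)+D(V)-(1+r)D(U,V)$. If $\mathsf Q$ vanished somewhere, it would vanish at a point where at least one of its two marginals is positive. Moving mass $t$ to that point would gain at least $rt\ln(1/t)-O(t)$, which is positive for small $t$. So $\mathsf Q$ has full support.

The first-order conditions now give $d\mathsf Q/d\mathsf P=f(U)g(V)$, where $f^{1+r}$ and $g^{1+r}$ are proportional to the marginal densities. These densities are $fE[g|U]$ and $gE[f|V]$, so $f^r\propto E[g|U]$ and $g^r\propto E[f|V]$. By \eqref{eq:lip}, $r\Lip(\ln f)\le dz\Lip(\ln g)$, and vice versa. Hence $f$ and $g$ are constant and the maximum is zero. Let $r\downarrow dz$.
\end{IEEEproof}

We refer to the time indices of the chain as \emph{sites}, and write $X_{\mathrm e}$ and $X_{\mathrm o}$ for its values at the even and odd sites. Caputo and Parisi \cite{cp} bounded $D(X)$ by a multiple of $D(X|X_{\mathrm e})+D(X|X_{\mathrm o})$ for general spin systems with spatial mixing, with an unspecified constant. We need this constant to have the order $\tau^2$, which is the relaxation time found by Glauber \cite{glauber}. The next lemma proves this for one block.

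\begin{lemma}\label{lem:block}
Let $\tau\le L\le3\tau$, and let $\mathsf P$ be the law of $(X_0,\dots,X_L)$ given arbitrary values of $X_0$ and $X_L$. There is $\Lambda\le K\tau^2$, depending only on $\tau$, such that every $\mathsf Q$ with the same end values satisfies
\begin{equation}\label{eq:factor}
D(X)\le\Lambda\big[D(X|X_{\mathrm e})+D(X|X_{\mathrm o})\big].
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\Pi_{\mathrm e},\Pi_{\mathrm o}$ be the conditional expectations given $X_{\mathrm e},X_{\mathrm o}$. Consider the auxiliary Markov process on configurations with generator $\mathcal L=\Pi_{\mathrm e}+\Pi_{\mathrm o}-2I$. Its Dirichlet form is
\[
\mathcal E(u)=E\Var(u|X_{\mathrm e})+E\Var(u|X_{\mathrm o}).
\]
Write $\Ent(h)=E[h\ln h]-Eh\ln Eh$. We will prove
\begin{equation}\label{eq:lsi}
\Ent(u^2)\le K\tau^2\mathcal E(u).
\end{equation}
This implies \eqref{eq:factor}: take $u=\sqrt{d\mathsf Q/d\mathsf P}$ and apply conditionally the inequality $\Var(u)\le\Ent(u^2)$, valid for $u\ge0$. (If $Eu^2=1$, Jensen's inequality gives $\Ent(u^2)\ge-2\ln Eu\ge1-(Eu)^2$.)

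The process has the following description. Each parity class has a rate-one Poisson clock. When it rings, every interior site of the class draws an arrow to a uniformly chosen neighbor. With probability $\theta$ the site copies that neighbor. Otherwise it is \emph{marked} and takes a fresh fair value. Here, with $p=1/\tau$,
\[
1-\theta=\frac{2p^2}{p^2+(1-p)^2}\in[2\tau^{-2},4\tau^{-2}].
\]
Let $\nu(x)$ be the number of \emph{transitions} of $x$, that is, of edges $\{j-1,j\}$ with $x_{j-1}\ne x_j$.

\emph{Step 1: variance.} Flipping one site changes the conditional law of each neighbor by $\theta/2$ in total variation. So $\Pi_{\mathrm e}$ contracts $\Lip$ by the factor $\theta$ on functions of $X_{\mathrm o}$, and vice versa. The eigenvalues of $\Pi_{\mathrm o}\Pi_{\mathrm e}$ on centered functions of $X_{\mathrm o}$ are therefore at most $\theta^2$. The maximal correlation of $X_{\mathrm e}$ and $X_{\mathrm o}$ is thus at most $\theta$, and $\Pi_{\mathrm e}+\Pi_{\mathrm o}$ has norm at most $1+\theta$ on centered functions. It follows that
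\begin{equation}\label{eq:poincare}
\Var(u)\le\tau^2\mathcal E(u).
\end{equation}

\emph{Step 2: the number of transitions.} We use the duality between the voter model and coalescing walks \cite{liggett}. Start the process from any configuration, and let $\nu_t$ be its number of transitions at time $t\le\tau^2$. From each interior site follow the arrows backward from time $t$, ignoring marks and stopping at the end sites. These paths preserve their order and coalesce when they meet.

Going backward, call a ring \emph{effective} if it is the first one or if its class differs from that of the preceding one. The number $J$ of effective rings lies stochastically between $\mathrm{Poisson}(t)$ and $1+\mathrm{Poisson}(t)$. After the first ring, all unstopped paths lie in one parity class. At each later effective ring, distinct paths take independent $\pm1$ steps.

Let $n_j$ be the number of distinct unstopped paths after $j$ effective rings. Two walks at distance two avoid each other for $j$ steps with probability at most $K/\sqrt j$. Summing over adjacent pairs gives $En_j\le1+K\tau/\sqrt j$, and this bound also holds from any smaller starting set. Hence, for $4\le l\le L$, any $\lceil K\tau^2/l^2\rceil$ consecutive effective rings leave fewer than $l$ paths with conditional probability at least $1/2$. Since $n_j$ is non-increasing, $\Pr[n_j\ge l]\le2e^{-cjl^2/\tau^2}$. Therefore, for $j\ge0$,
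\[
\|n_j\|_2\le K\big(1+\tau/\sqrt{j+1}\big).
\]

Without marks, the configuration at time $t$ would have at most $n_J+1$ transitions. A mark overwrites the sites whose paths pass through it. These sites form an interval, so applying the marks in chronological order adds at most two transitions per mark. Thus $\nu_t\le n_J+1+2B$, where $B$ counts the marks on the paths. Given the rings and arrows, $B$ is binomial with at most $\sum_{j<J}n_j$ trials and success probability at most $4\tau^{-2}$. We have $\|\sum_{j<J}n_j\|_2\le K\|J+\tau\sqrt J\|_2\le K\tau^2$, so $\|B\|_2\le K$. Since $E[1/(J+1)]\le1/t$, we obtain $\|\nu_t\|_2\le K\tau/\sqrt t$. Consequently, from every initial configuration,
\[
E\int_0^{\tau^2}\nu_t^{3/2}\,dt\le K_1\tau^2
\]
for an absolute constant $K_1$.

Put $F=\nu^{3/2}/(2K_1\tau^2)$. Expanding the exponential and using the Markov property (Khasminskii's lemma) gives $E\exp\int_0^{\tau^2}F\,dt\le\sum_{j\ge0}2^{-j}=2$. By the Feynman--Kac formula, the nonnegative matrix $e^{\tau^2(\mathcal L+F)}$ has row sums at most $2$. The largest eigenvalue of the self-adjoint operator $\mathcal L+F$ is then at most $\tau^{-2}\ln2$, which gives
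\begin{equation}\label{eq:hardy}
E[\nu^{3/2}u^2]\le K\tau^2\mathcal E(u)+KEu^2.
\end{equation}

\emph{Step 3: the positions of the transitions.} Modify the process so that a site is resampled only when its two neighbors disagree. Equivalently, the transition indicators of its two edges are exchanged with probability $1/2$. The new updates are conditional expectations given finer $\sigma$-fields. The new semigroup $P'_t$ is therefore reversible, and its Dirichlet form satisfies $\mathcal E'\le\mathcal E$. It conserves $\nu$.

Let $\nu(x)=\nu(y)=l$ and condition on the rings in $[0,\tau^2]$. One ring moves a set $A$ of edges to a random set $A'$. If $\mathsf M$ is the corresponding transition matrix of a single edge, then for every $h\ge0$,
\[
E\prod_{e\in A'}h(e)\le\prod_{e\in A}(\mathsf Mh)(e).
\]
Indeed, both sides factor over the exchanged pairs. The factors are equal unless both edges of a pair lie in $A$, in which case the arithmetic--geometric mean inequality applies.

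Iterate this bound backward in time, with $A$ the set of transitions of $y$ and $h$ the indicator of the transitions of $x$. For a single moving edge, its endpoint in the ringing class performs a reflecting simple random walk on $\{0,\dots,L\}$, one step per effective ring. Its transition probabilities are thus at most $K(J^{-1/2}+L^{-1})$. Since $\Pr[J<\tau^2/2]\le e^{-\tau^2/8}$,
\[
P'_{\tau^2}(x,y)\le(Kl/\tau)^l+e^{-\tau^2/8}.
\]
Also $\mathsf P(y)\ge\tau^{-l}(1-1/\tau)^{3\tau}\ge\tau^{-l}/64$, and $\tau^le^{-\tau^2/8}\le K$ because $l\le3\tau$. Hence
\begin{equation}\label{eq:kernel}
P'_{\tau^2}(x,y)/\mathsf P(y)\le\exp\big(K+K\nu(y)^{3/2}\big).
\end{equation}

\emph{Step 4: conclusion.} Let $u>0$ with $Eu^2=1$, and put $v_t=P'_t(u^2)$. For positive numbers, $(\alpha^2/s-\beta^2/s')(s-s')\le(\alpha-\beta)^2$. Therefore
\[
\frac{d}{dt}E[u^2\ln v_t]=-\mathcal E'(u^2/v_t,v_t)\ge-\mathcal E'(u).
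\]
By reversibility, $v_{\tau^2}(y)$ is an average over $x$ of the left side of \eqref{eq:kernel}. Integrating over $[0,\tau^2]$ and using \eqref{eq:hardy} gives
\[
\Ent(u^2)\le\tau^2\mathcal E(u)+KE[(1+\nu^{3/2})u^2]\le K\tau^2\mathcal E(u)+KEu^2.
\]
This extends to all real $u$ by homogeneity, continuity and $\mathcal E(|u|)\le\mathcal E(u)$. Rothaus' lemma \cite{rothaus} states that $\Ent(u^2)\le\Ent((u-Eu)^2)+2\Var(u)$. Applying the last display to $u-Eu$ and using \eqref{eq:poincare} proves \eqref{eq:lsi}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of \eqref{eq:hyper}]
Let $m=\lceil\tau\rceil$. We first take $\mathsf P$ to be the law of $(X,Y)$ on a long interval whose length is a multiple of $2m$, conditioned on $X=+1$ at both ends. Let $\mathsf Q$ be any law with these end values, and put $\Delta=D(X|X_{\mathrm e})+D(X|X_{\mathrm o})$.

Let $S$ and $S'$ be the values of $X$ at the interior even and odd multiples of $m$. The chain sampled every $m$ sites is a symmetric Markov chain with correlation $z=(1-2/\tau)^m\le e^{-2}$. Lemma \ref{lem:contract} with $d=2$ gives $D(S)+D(S')\le\frac32D(X)$, that is,
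\[
D(X)\le2\big[D(X|S)+D(X|S')\big].
\]
Given $S$, or given $S'$, the chain splits into independent blocks of length $m$ or $2m$ with fixed ends. An inequality of the form \eqref{eq:factor} that holds for each factor of a product measure holds for the product with the same constant \cite[Lemma 3.2]{cp}. So
\[
D(X|S)\le\Lambda\big[D(X|X_{\mathrm e},S)+D(X|X_{\mathrm o},S)\big]\le\Lambda\Delta,
\]
and likewise for $S'$. Hence $D(X)\le4\Lambda\Delta$.

Given $X_{\mathrm e}$, the pairs $(X_j,Y_j)$ at odd sites are independent. Flipping either member of a pair changes the conditional log-odds of the other by $2\ln\frac{1-\epsilon}{\epsilon}$. Lemma \ref{lem:contract} with $d=1$ and $z=1-2\epsilon$ gives
\[
D(Y_{\mathrm o}|X)+D(X_{\mathrm o}|X_{\mathrm e},Y_{\mathrm o})\ge2\epsilon D(X_{\mathrm o},Y_{\mathrm o}|X_{\mathrm e})\ge2\epsilon D(X|X_{\mathrm e}).
\]
The first term on the left is at most $D(Y|X)$. The second is at most $D(X_{\mathrm o}|X_{\mathrm e},Y)$ by convexity, because $\mathsf P(X_{\mathrm o}|X_{\mathrm e},Y)$ does not depend on $Y_{\mathrm e}$. It is therefore at most $D(X|Y)$. Averaging with the same bound for the other parity yields $D(Y|X)+D(X|Y)\ge\epsilon\Delta\ge aD(X)$, where $a=c_0\epsilon/\tau^2$. Equivalently,
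\begin{equation}\label{eq:entropic}
2D(X,Y)\ge(1+a)D(X)+D(Y).
\end{equation}

Suppose $E[\varphi f]>0$, and take $d\mathsf Q/d\mathsf P=\varphi f/E[\varphi f]$. Then $D(X,Y)=E_{\mathsf Q}\ln(\varphi f)-\ln E[\varphi f]$. The variational formula for relative entropy gives $D(X)\ge E_{\mathsf Q}\ln\varphi-\ln E\varphi$ and $D(Y)\ge E_{\mathsf Q}\ln f-\ln Ef$. Substituting in \eqref{eq:entropic} and using $\ln\varphi\le0$, $\ln f\le0$ and $a\le1$ gives \eqref{eq:hyper} on the finite interval. Sending its right end to infinity proves \eqref{eq:hyper} for functions of finitely many coordinates. The general case follows by martingale convergence.
\end{IEEEproof}

We now return to random access. A policy need not make transmissions rare, since all nodes may transmit together in slots that are lost anyway. We therefore truncate the policy before applying \eqref{eq:hyper}.

\begin{IEEEproof}[Proof of the upper bounds on $T$ in Theorem \ref{thm:main}]
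We may assume that $\epsilon>0$ and that the policy is balanced. Condition on slot $0$ being good and let $X_j=C(-j)$. By reversibility, $X$ and the estimate history of any one node are distributed as $(X,Y)$ in Theorem \ref{thm:hyper}. Given $X$, the backlogged nodes transmit independently with probabilities $g_i=E[f_i(Y)|X]$. Let $Z$ be the number of transmitters and $R=Er_Z=2N\mu_1$. Each node succeeds with probability $R/N\le R^*/N$.

\emph{The right side of \eqref{eq:main1}.} By Chebyshev's inequality, there is a constant $x_0$ such that $E[r_Z|X]\le R^{\mathrm P}$ whenever $\sum_ig_i>x_0$. Let $\Gamma=\{\sum_ig_i\le x_0\}$ and $b_i=E[g_i1_\Gamma]$, so that $\sum_ib_i\le x_0$. Call node $i$ \emph{light} if $b_i\le N^{-1/2}$. At most $x_0\sqrt N$ nodes are not light, and they contribute at most $K/\sqrt N$ to $R$. Silencing them can only help the light nodes.

By Le Cam's inequality \cite{lecam}, the conditional law of the number of light transmitters is within total variation distance $\sum_{i\text{ light}}g_i^2$ of a Poisson law. Hence
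\[
R\le R^{\mathrm P}+KN^{-1/2}+KE\big[1_\Gamma\max_{i\text{ light}}g_i\big].
\]
Let $\eta=N^{-a/16}$ and $H=\{\Pr[\Gamma|Y]<\eta\}$. Put $f_i'=f_i1_{H^c}$ and $g_i'=E[f_i'(Y)|X]$. Then $\Pr[\Gamma\cap H]\le\eta$, $Ef_i'\le b_i/\eta$ and $g_i\le g_i'+\Pr[H|X]$. For a light node, \eqref{eq:hyper} with $\varphi=g_i'$ gives
\[
E[(g_i')^2]\le(b_i/\eta)^{1+a/2}\le\eta^{-2}N^{-a/4}b_i=\eta^2b_i.
\]
Thus $E[1_\Gamma\max_{i\text{ light}}g_i]\le\eta+\eta\sqrt{x_0}$, and
\begin{equation}\label{eq:upper}
R\le R^{\mathrm P}+KN^{-a/16}=R^{\mathrm P}+Ke^{-c_0\kappa/16}.
\end{equation}

\emph{The left side of \eqref{eq:main2}.} Suppose $R\ge R^*-\gamma$ with $0<\gamma\le1/4$. Let $\delta=\Pr[Z\ne k^*|X]$. Since $k^*$ is the unique maximizer of $r_k$, we have $E\delta\le K\gamma$. This time let $\Gamma=\{\delta\le1/8\}$, so that $\Pr[\Gamma^c]\le K\gamma$. We have
\[
\prod_i|1-2g_i|=\big|E[(-1)^Z|X]\big|\ge1-2\delta .
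\]
On $\Gamma$ this implies $\sum_i\min(g_i,1-g_i)\le2\delta\le1/4$. So on $\Gamma$ the set of transmitters equals $I=\{i:g_i>1/2\}$ with conditional probability at least $3/4$. It follows that, on $\Gamma$,
\[
|I|=k^*,\qquad\sum_{i\in I}g_i\ge k^*-2\delta,\qquad\sum_ig_i\le k^*+2\delta.
\]
Let $A_i=\Gamma\cap\{i\in I\}$. Then $\sum_i1_{A_i}\le k^*$. On $A_i$, node $i$ succeeds with conditional probability at least $\frac34q_{k^*}$, so $\Pr[A_i]\le2k^*/N$.

Let $H=\{\Pr[\Gamma|Y]<1-\sqrt\gamma\}$ and $f_i'=f_i1_{H^c}$. Markov's inequality gives $\Pr[H]\le K\sqrt\gamma$. Therefore
\[
\sum_iE[1_{A_i}f_i']\ge k^*(1-K\sqrt\gamma),\qquad
\sum_iEf_i'\le\frac{\sum_iE[g_i1_\Gamma]}{1-\sqrt\gamma}\le k^*(1+K\sqrt\gamma).
\]
Apply \eqref{eq:hyper} to each pair $(1_{A_i},f_i')$ and sum using the Cauchy--Schwarz inequality. This gives
\[
1-K\sqrt\gamma\le(2k^*/N)^{a/2}(1+K\sqrt\gamma).
\]
For $N\ge(2k^*)^2$ we conclude that $1-e^{-c_0\kappa/4}\le K\sqrt\gamma$. Hence $\gamma\ge c\min(\kappa,1)^2$.
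\end{IEEEproof}

\section{Analysis Using Filtered Estimates}\label{sec:policy}

In our policies, each node divides the past into $N$ long blocks and finds the block in which the channel appears to have been good most often. The sum of $C$ over $\ell$ slots has variance of order $\ell\tau$. Raw estimates add noise of variance of order $\ell\epsilon$, a ratio of $\epsilon/\tau$. To reach $\epsilon/\tau^2$, we use a filter that is sensitive essentially only to errors near the $\ell/\tau$ transitions.

\begin{lemma}\label{lem:filter}
There are an integer $w\ge0$ and an odd function $\psi:\{\pm1\}^{2w+1}\to[-1,1]$ with the following property. Let $\psi_t=\psi(\tilde C_i(t-w),\dots,\tilde C_i(t+w))$ and $W=\sum_{t=1}^\ell\psi_t$. Then
\[
\liminf_{\ell\to\infty}\frac{\Var W}{\ell}\ge\frac{\tau-1}{4},\qquad
\limsup_{\ell\to\infty}\frac{E\Var(W|C)}{\ell}\le\frac{K\epsilon}{\tau}.
\]
\end{lemma}

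\begin{IEEEproof}
For the first bound it suffices to show, for all $s$ and $t$, that
\begin{equation}\label{eq:cov}
E[\psi_tC(s)]\ge\tfrac12E[C(t)C(s)]=\tfrac12(1-2/\tau)^{|s-t|}.
\end{equation}
The Cauchy--Schwarz inequality then gives $\Var W\ge\frac14\Var\sum_{t\le\ell}C(t)\sim\ell(\tau-1)/4$. If $\tau$ is below an absolute constant $\tau_0$, take $\psi_t=\tilde C_i(t)$. Then \eqref{eq:cov} holds because $1-2\epsilon\ge1/2$, and $\Var(W|C)\le4\epsilon\ell$.

For $\tau\ge\tau_0$, let $w=\lceil32\ln\tau\rceil$. A \emph{candidate} is a sign sequence on the window $[t-w,t+w]$ with at most one transition. Let $\psi_t$ be the average value at $t$ of the candidates nearest in Hamming distance to the estimates.

Fix $j$ in the window. Condition on $C$, and suppose that its restriction $x$ to the window is a candidate. Call a candidate a \emph{rival} if it is nearest to the estimates either before or after estimate $j$ is flipped. For a candidate at distance $l$ from $x$ to be a rival, at least $l/2-1$ of the $l$ estimates at which they differ must be wrong. By Hoeffding's inequality this has probability at most $Ke^{-l/8}$. At most four candidates are at any given distance from $x$. Hence
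\begin{equation}\label{eq:rival}
\Pr[\text{some rival is at distance at least }l\text{ from }x\mid C]\le Ke^{-l/8}.
\end{equation}
If $x$ is constant, a candidate that differs from it at $t$ is at distance more than $w$. So for $|s-t|\le w$ we have $E[\psi_tC(s)]\ge1-4w/\tau-Ke^{-w/8}\ge1/2$ when $\tau_0$ is large. The Markov property then gives \eqref{eq:cov} for all $s$.

For the second bound, let $\Delta_j$ be the change in $W$ when estimate $j$ is flipped. The estimates are independent given $C$, so the Efron--Stein inequality gives $E\Var(W|C)\le\epsilon\sum_jE\Delta_j^2$. At most $\ell+2w$ terms are nonzero. It remains to show that $E\Delta_j^2\le K/\tau$.

The channel has two or more transitions in $[j-2w,j+2w]$ with probability at most $Kw^2/\tau^2$. Since $|\Delta_j|\le Kw$, this event contributes at most $Kw^4/\tau^2$. Otherwise there is at most one such transition. Let $d_t$ be the number of sites from $t$ to that transition, counting $t$, with $d_t=\infty$ if there is none.

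Suppose that flipping estimate $j$ changes $\psi_t$. Then some rival differs from $x$ at $t$. Some rival also differs from $x$ at $j$, since otherwise the flip would leave the set of nearest candidates unchanged. We distinguish two cases.
\begin{itemize}
\item If $d_t>w/2$, the first rival is at distance more than $w/2$ from $x$, because it is constant on one half of the window.
\item If $d_t\le w/2$, both runs of $x$ are longer than $w/2$. A candidate within distance $w/2$ is then obtained from $x$ by shifting its transition. It can differ from $x$ at $t$, or at $j$, only if the shift is at least $d_t$, or $d_j$, respectively.
\end{itemize}
In both cases some rival is at distance at least $\min(w/2,\max(d_t,d_j))$. By \eqref{eq:rival}, $\psi_t$ changes with conditional probability at most $Ke^{-w/16}+Ke^{-(d_t+d_j)/16}$. Minkowski's inequality over $|t-j|\le w$ now gives
\[
E[\Delta_j^2|C]\le Kw^2e^{-w/16}+Ke^{-d_j/16}.
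\]
Each finite value of $d_j$ has probability at most $2/\tau$, and $e^{-w/16}\le\tau^{-2}$. Thus $E\Delta_j^2\le K(w^4/\tau^2+1/\tau)\le K/\tau$.
\end{IEEEproof}

We also need bounds on the noise stability of the largest coordinate of a Gaussian vector. This is a classical quantity \cite{frieze}; we derive the uniform estimates that we use.

\begin{lemma}\label{lem:gauss}
Let $U,V$ be independent standard Gaussian vectors in $\mathbb R^N$, $N\ge2$. For $\rho\in[0,1]$, let $h(\rho)$ be the probability that $U$ and $U'=\rho U+\sqrt{1-\rho^2}\,V$ have their largest coordinate in the same position. Then
\[
1-h(\rho)\le4\sqrt{(1-\rho)\ln N},\qquad h(\rho)\ge\tfrac12N^{-90(1-\rho)}.
\]
\end{lemma}

\begin{IEEEproof}
Assume $\rho<1$. Let $U_{\max}$ be the largest coordinate of $U$ and $G$ its lead over the second largest. Recall that $EU_{\max}\le\sqrt{2\ln N}$. Shifting the leading coordinate by $t$ gives $\Pr[G>t]=Ee^{-tU_{\max}-t^2/2}$, so $\Pr[G\le t]\le t\sqrt{2\ln N}+t^2/2$.

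Let $b$ be the position of the largest coordinate of $U'$. Since $E[U|U']=\rho U'$, we have $E[U_{\max}-U_b]=(1-\rho)EU_{\max}$. If the two positions differ, then $U_{\max}-U_b\ge G$. Markov's inequality with $t=\sqrt{1-\rho}$ gives $1-h(\rho)\le2t\sqrt{2\ln N}+t^2/2$, which proves the first bound.

The Hermite expansion gives $h(\rho)=\sum_d\omega_d\rho^d$, where $\omega_d\ge0$, $\sum_d\omega_d=1$ and $\omega_0=1/N$. For $\rho<1/2$, use $h(\rho)\ge1/N$. For $\rho\ge1/2$, put $m=\lceil64\ln(1/\rho)\ln N\rceil$. Jensen's inequality and the first bound give $h(\rho)\ge h(\rho^{1/m})^m\ge2^{-m}$. The second bound follows from $\ln(1/\rho)\le2(1-\rho)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bounds on $T$ in Theorem \ref{thm:main}]
Let $\ell>w$. In slot $n$, node $i$ computes the sums $W_{i,b}$ of its filtered estimates $\psi_t$ over $n-(b+1)\ell\le t<n-b\ell$, for $b=1,\dots,N$. Let $\beta_i$ be the least index that maximizes $W_{i,b}$.

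Keep $N,\epsilon,\tau$ fixed and let $\ell\to\infty$. The filter outputs are centered functions of a finite, irreducible, aperiodic Markov chain, namely the sliding window of channel states and errors. By the central limit theorem for such chains, the normalized array $(W_{i,b})$ converges in law to
\[
\sqrt\rho\,U_b+\sqrt{1-\rho}\,V_{i,b},
\]
where all the $U_b$ and $V_{i,b}$ are independent standard Gaussian variables. The limit is independent of $C(n)$ because the latest block ends $\ell$ slots earlier. Sums at different nodes are independent and identically distributed given $C$, so their covariance is $\Var W-E\Var(W|C)$. Lemma \ref{lem:filter} therefore gives
\begin{equation}\label{eq:rho}
0\le\rho\le1,\qquad1-\rho\le K\epsilon/\tau^2.
\end{equation}
Ties have probability zero in the limit, so the service rates of the two policies below converge to their values in the Gaussian model. These values are the same for all nodes by cyclic symmetry. Hence $2T\ge Er_Z$, where $Z$ is the number of transmitters in the Gaussian model.

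In the first policy, node $i$ transmits if and only if $(i-\beta_i)\bmod N\in\{0,\dots,k^*-1\}$. If every node used $\beta=\arg\max_bU_b$ in place of $\beta_i$, exactly $k^*$ nodes would transmit. The law of $(\beta,\beta_i)$ does not depend on $i$. The expected number of nodes that deviate from this ideal decision is thus at most $2k^*(1-h(\sqrt\rho))$. Lemma \ref{lem:gauss} and \eqref{eq:rho} give $Er_Z\ge R^*-K\sqrt\kappa$, which is the right side of \eqref{eq:main2}.

In the second policy, node $i$ transmits with probability $s1\{\beta_i=i\}+(x^*-s)/N$, for a small constant $s\in(0,x^*)$. Given $U$, the decisions are independent with probabilities $g_i=s\pi_i+(x^*-s)/N$, where $\pi_i=\Pr[\beta_1=i|U]$. Note that $\sum_ig_i=x^*$ and $E\sum_i\pi_i^2=h(\rho)$. Put $v=\sum_ig_i^2$ and $\bar g=\max_ig_i\le s+x^*/N$. For small $\bar g$, uniformly over complex $|z|=1$,
\[
E[z^Z|U]=\prod_i\big(1+g_i(z-1)\big)=e^{x^*(z-1)}\Big(1-\tfrac12(z-1)^2v+O(\bar gv)\Big).
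\]
Only finitely many $r_k$ are nonzero, so extracting coefficients gives
\[
E[r_Z|U]=R^{\mathrm P}-\tfrac12\Phi''(x^*)v+O(\bar gv).
\]
Choose $s$ small and $N_0$ large, depending only on the receiver. Then $Er_Z\ge R^{\mathrm P}+cEv\ge R^{\mathrm P}+cs^2h(\rho)$. Lemma \ref{lem:gauss} and \eqref{eq:rho} give the left side of \eqref{eq:main1}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the optimality of $a$ and of Corollary \ref{cor:bits}]
Suppose that \eqref{eq:hyper} holds with some exponent $a>0$. Taking $f=1$ shows that $a\le1$. The derivation of \eqref{eq:upper} then gives $2T-R^{\mathrm P}\le KN^{-a/16}$ for the collision channel. Comparing this with the left side of \eqref{eq:main1} as $N\to\infty$ gives $a\le K\epsilon/\tau^2$.

For the corollary, let $N=2^k$ and let the two nodes output $\beta_1$ and $\beta_2$. As $\ell\to\infty$, the outputs become uniform and the agreement probability tends to $h(\rho)$. This exceeds $1/2$ when $k\le c\tau^2/\epsilon$.

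Conversely, condition on the current channel state, whose two values are symmetric. Let $p_y,p_y'\le2^{2-k}$ be the conditional probabilities that the two nodes output $y$. Inequality \eqref{eq:hyper} implies $E[(E[f|X])^2]\le(Ef)^{1+a/2}$. By the Cauchy--Schwarz inequality, the agreement probability is at most $\sum_y(p_yp_y')^{1/2+a/4}\le2^{(2-k)a/2}$. This is below $1/2$ when $k>2+2/a$.
\end{IEEEproof}

\section{Comparison with Centralized Scheduling}\label{sec:lcq}

The schedulers considered in \cite{jeon}, including LCQ, serve one node per slot. In our model they cannot carry a total rate above $q_1/2$, since only good slots are useful. Every smaller symmetric rate is supported by serving a uniformly chosen node. Random access can exceed this value only by exploiting MPR. For receivers of moderate strength, whether it does so depends on $\kappa$.

\begin{theorem}\label{thm:lcq}
Consider a regular receiver with $R^{\mathrm P}<q_1<R^*$. There are constants $0<\kappa_1<\kappa_2$ such that the following hold for $N\ge N_0$, $\epsilon\in[0,1/4]$, $\tau\ge2$ and equal arrival rates.
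\begin{enumerate}
\item If $\kappa\le\kappa_1$, some balanced policy stabilizes a rate that no scheduler serving one node per slot can stabilize.
\item If $\kappa\ge\kappa_2$, such a scheduler stabilizes a rate that no balanced policy can stabilize.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
With the constants of Theorem \ref{thm:main}, choose $\kappa_1$ so that $K\sqrt{\kappa_1}<R^*-q_1$, and choose $\kappa_2>\kappa_1$ so that $Ke^{-c\kappa_2}<q_1-R^{\mathrm P}$. Then $T>q_1/2$ in the first case and $T<q_1/2$ in the second. Apply Lemma \ref{lem:stable}.
\end{IEEEproof}

The two-packet receiver is an example. Here $\Phi(x)=x(1+x)e^{-x}$, so $R^{\mathrm P}\approx0.840$, while $q_1=1$ and $R^*=2$. With perfect CSI, random access supports every total rate below $1$, twice the limit of the schedulers. For any fixed $\epsilon\in(0,1/4]$ and any fixed $\tau$, the throughput of the best balanced policy tends to about $0.420$ as $N$ grows. This is below the scheduling limit of $1/2$.

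\section{Concluding Remarks}\label{sec:end}

We have shown that the coordination available from a common symmetric Markov channel is governed by $\epsilon\log N/\tau^2$. When this quantity is large, no processing of the local estimates raises the max-min backlogged throughput appreciably above that of the basic CARA protocol. When it is small, a filter followed by a comparison of block sums nearly attains the centralized optimum.

Several questions remain. The converse bounds the backlogged throughput of every policy, but it gives a stability bound only for balanced policies. Whether an unbalanced policy can gain from empty queues is not settled here. The bounds in \eqref{eq:main2} do not determine the order of the loss for small $\kappa$. Our policies use long histories, and we have not optimized their memory or delay. Asymmetric channels and partially correlated links also remain to be studied.

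\end{document}
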